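# Rough Biases Make Distributed Parameter Neural Networks Well Posed and Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Distributed Parameter neural Network (DiPaNet) has a continuum of neurons and a continuum of layers. When its activation function is merely continuous, one input may have several outputs. We ask whether this defect can be removed by a bias that varies continuously from neuron to neuron and is the same in every layer. Firstly, we construct an arbitrarily small random continuous bias under which any DiPaNet with continuous data of linear growth is almost surely well posed for all initial states, with a $C^\infty$ input/output map. Secondly, we determine how rough the bias must be. For $\theta$-Hölder activations, $0\le\theta<1$, every network can be made well posed by an $H$-Hölder bias if and only if $H\le 1/(4-2\theta)$. Below this threshold, the critical smoothness of the input/output map is $\theta-1+1/(2H)$. For monotone activations, including the Heaviside function, the critical exponent is $H=1/3$. The negative results are deterministic and hold for every bias of the given regularity.

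**Keywords:** Continuous neural networks, Neural ODEs, Neural fields, Distributed parameter systems, Regularization by noise

## 1. Introduction

Continuum models of neural networks (NNs) have been developed in two directions. Le Roux and Bengio (2007) replaced the sum over neurons by an integral, and Chen et al. (2018) replaced the layers of a residual network by the flow of a differential equation. Prieur, Lazar and Robu (2025) combined both limits in the DiPaNet, whose weights and activations are arbitrary continuous functions of a neuron index and a depth variable. In their Section 4.1 they state that continuity of these data gives a unique output. This fails without a further assumption, as Example 1 below shows. A Lipschitz condition restores uniqueness, but it excludes many of the activations that the model was meant to allow.

Uniqueness for non-Lipschitz equations can also be restored by a perturbation that is irregular in time (Davie, 2007; Catellier and Gubinelli, 2016; Harang and Perkowski, 2021). The result closest to ours is Theorem 1 of Galeati and Gubinelli (2022). For an ODE in $\mathbb R^d$ with a $\theta$-Hölder drift, almost every $H$-Hölder perturbation gives a $C^1$ flow if $H<1/(4-2\theta)$. Rougher perturbations give smoother flows, and almost every continuous perturbation gives a $C^\infty$ flow.

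Equations in Hilbert spaces driven by noise that is white in time are treated in (Da Prato et al., 2013; Anzeletti et al., 2026), with a sharp threshold in (arXiv:2612.49936). Uniqueness thresholds for random velocity fields in finite dimension are studied in (Hess-Childs and Rowan, 2026; Colombo et al., 2026).

A related idea comes from neural fields. Wilson and Cowan (1972) obtained a sigmoid by averaging step functions over a distribution of thresholds at each location. Thul et al. (2016) kept one random threshold per location and studied its effect on waves and patterns. Existence of solutions with a Heaviside firing rate is studied in (Potthast and beim Graben, 2010).

The DiPaNet suggests a question that we have not found in these works. *Can the continuum of neurons regularize the network by itself, through a continuous bias that does not change with depth? If so, how rough must that bias be?*

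In this paper we answer the first question positively and find the critical exponents for the second. No regularity beyond continuity is required of the weights. One set of biases of probability one serves all input layers and all inputs.

Compared with regularization by noise in time, the difficulty is that every layer sees the same bias. The hidden state therefore depends on the whole perturbation at every positive depth, and no fresh randomness arrives as it evolves. We use instead estimates that are uniform over a ball of the infinite-dimensional state space. For Hölder activations, our exponents have the same form as the sufficient conditions of Galeati and Gubinelli. In the present setting we prove that they are optimal, and we obtain uniqueness at the endpoint.

Section 2 defines the model and the biases. Sections 3 and 4 treat continuous and monotone activations, respectively. Section 5 lists what remains open, and the proofs are in the appendix.

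## 2. DiPaNets with a Bias

### 2.1 The model

Let $L^2=L^2(0,1)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Fix $T>0$ and continuous functions $W:[0,1]^2\times[0,T]\to\mathbb R$ and $P:[0,1]\to\mathbb R$. Write
$$(W_tz)(\tau)=\int_0^1W(\tau,s,t)z(s)\,\mathrm ds .$$
The DiPaNet with activation $\sigma$ and continuous bias $b:[0,1]\to\mathbb R$ is
$$
\begin{aligned}
Z(\tau,t)&=Z_0(\tau)+\int_0^t\sigma\big(\tau,t',\,b(\tau)+(W_{t'}Z(\cdot,t'))(\tau)\big)\,\mathrm dt',\\
Y&=\int_0^1P(\tau)Z(\tau,T)\,\mathrm d\tau .
\end{aligned}\tag{1}
$$
An input $X\in\mathbb R^p$ enters through $Z_0(\tau)=L(\tau)X$, where $L$ is a continuous lift. Vector outputs are treated componentwise. Since $b$ can be absorbed into $\sigma$, model (1) with a continuous activation is a DiPaNet in the sense of (Prieur et al., 2025).

**Definition 1.** The DiPaNet (1) is *well posed* if, for every $Z_0\in L^2$, it has exactly one solution $Z\in C([0,T];L^2)$.

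We say that a map is of class $C^r$ if it has continuous Fréchet derivatives up to order $\lfloor r\rfloor$ and the last one is $(r-\lfloor r\rfloor)$-Hölder on bounded sets. If $Z_0\mapsto Y$ is $C^r$, then so is $X\mapsto Y$ for every lift.

**Example 1.** Take $L=W=P=1$, $b=0$ and $\sigma(\tau,t,z)=\sqrt{|z|}$. The input $X=0$ has the solutions $Z=0$ and $Z=t^2/4$. At finite width, a bias does not in general remove this defect. Indeed, for every $b\in\mathbb R^n$, the NeuralODE $\dot Z=\sqrt{|b+Z|}$, read componentwise, has several solutions starting at $-b$.

### 2.2 Rough biases

Let $\xi_{jk}$ be independent random variables with a common $C^\infty$ density supported in $[-1,1]$. Let $\kappa>0$ be arbitrary.

**Definition 2.** Set $n_j=\lceil2^{j/H}\rceil$ if $0<H<1$, and $n_j=2^{j^2}$ if $H=0$. Let $\beta_j$ be the piecewise affine interpolant of the values $\beta_j(k/n_j)=\xi_{jk}$, $0\le k\le n_j$. The *rough bias with exponent $H$* is
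$$b_H=\kappa\sum_{j\ge1}2^{-j}\beta_j .\tag{2}$$

Every realization is continuous and satisfies $\|b_H\|_\infty\le\kappa$. For $H>0$, every realization is $H$-Hölder, because $\sum_j2^{-j}\min\{1,n_j\delta\}\le C\delta^H$.

## 3. Continuous Activation Functions

### 3.1 Well-posedness and smoothness

**Definition 3.** Let $\theta\in[0,1]$. An activation $\sigma$ is *of order $\theta$* if it is continuous, satisfies $|\sigma(\tau,t,z)|\le C(1+|z|)$, and is $\theta$-Hölder in $z$ on bounded intervals, uniformly in $(\tau,t)$.

Every continuous activation of linear growth is of order $0$, and ReLU is of order $1$. Put
$$r_*=\theta-1+\frac1{2H},\tag{3}$$
with $r_*=\infty$ for $H=0$. The condition $r_*\ge1$ is equivalent to $H\le1/(4-2\theta)$.

**Theorem 1.** *Let $\sigma$ be of order $\theta$ and let $b=b_H$.*

- *If $r_*\ge1$, then almost surely the DiPaNet (1) is well posed.*
- *If $r_*>1$, then almost surely the map $Z_0\mapsto Y$ is of class $C^r$ for every $r<r_*$. In particular, it is $C^\infty$ when $H=0$.*

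Thus the input/output map can be $C^\infty$ even when the activation is nowhere differentiable.

The exponent (3) has a simple interpretation. A component $\lambda^{-\theta}\sin(\lambda z)$ of the activation sees about $n=\lambda^{1/H}$ groups of neurons with independent phases. For a fixed hidden state, averaging over these groups gains a factor $n^{-1/2}$. However, a bounded hidden state can shift each group by $n^{-1/2}$, in a direction chosen according to its phase. The average is then of size $\lambda^{-\theta}\lambda n^{-1/2}=\lambda^{-r_*}$.

**Remark 1.** Any fixed continuous function may be added to $b_H$, since it can be absorbed into $\sigma$. This is the translation-invariant sense of "almost every" that underlies prevalence (Hunt et al., 1992). The exceptional set depends on $W$, $P$ and $\sigma$. No single bias serves all networks, as $\sigma=\sqrt{|z-b(\tau)|}$ shows.

Well-posedness also identifies the limit of the deep residual networks (DeepResNets) obtained by sampling (1). With $\tau_k=k/n$, $1\le k\le n$, and $t_i=iT/\ell$, these are
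$$
\begin{aligned}
Z_0^{(k)}&=L(\tau_k)X,\\
Z_{i+1}^{(k)}&=Z_i^{(k)}+\frac T\ell\,\sigma\Big(\tau_k,t_i,\,b(\tau_k)+\frac1n\sum_{m=1}^nW(\tau_k,\tau_m,t_i)Z_i^{(m)}\Big),\\
Y_{n,\ell}&=\frac1n\sum_{k=1}^nP(\tau_k)Z_\ell^{(k)} .
\end{aligned}\tag{4}
$$

**Corollary 1.** *Let $\sigma$ be of order $\theta$, $b=b_H$ and $r_*\ge1$. Almost surely, for every continuous lift, $Y_{n,\ell}\to Y$ uniformly on bounded sets of inputs as $\min\{n,\ell\}\to\infty$.*

Theorem 1 and Corollary 1 are proved in Section A.3.

### 3.2 Optimality

The next result, proved in Section A.4, shows that no other choice of bias improves these exponents.

**Theorem 2.** *Let $\theta\in[0,1]$ and $H\in(0,1)$. There exist a continuous kernel $W$ and a bounded activation $\sigma$ of order $\theta$, both independent of $t$, such that the following holds with $P=1$ for every $H$-Hölder bias $b$.*

- *If $r_*<1$ and $\theta<1$, then some continuous initial state has two solutions with different outputs.*
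- *If $r_*\ge1$, then for every $r'>r_*$ there is a continuous lift with $p=2$ for which $X\mapsto Y$ is well defined but not of class $C^{r'}$.*

Theorems 1 and 2 together give a characterization.

**Corollary 2.** *Let $0\le\theta<1$ and $0<H<1$. Every DiPaNet with an activation of order $\theta$ can be made well posed by some $H$-Hölder bias if and only if $H\le1/(4-2\theta)$.*

## 4. Monotone Activation Functions

We now take a single nondecreasing activation $\sigma(z)$ for all neurons and layers, and we allow it to be discontinuous. This covers threshold units and quantizers.

**Theorem 3.**

- *Let $W$ be continuous and $b=b_H$ with $H<1/3$. Almost surely, for every nondecreasing $\sigma:\mathbb R\to\mathbb R$ of linear growth, the DiPaNet (1) is well posed and $Z_0\mapsto Y$ is Lipschitz on bounded sets.*
- *Conversely, let $\sigma(z)=\mathbf 1_{z>0}$ and $P=1$. There is a continuous kernel $W$, independent of $t$, with the following property. For every bias that is $H$-Hölder for some $H>1/3$, some continuous initial state has two solutions with different outputs.*

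For $H<1/3$, no bounded hidden state can bring a disproportionate fraction of the neurons close to a jump of $\sigma$. For $H>1/3$, a hidden state can cancel the bias near one neuron well enough to do so. The proof is in Section A.5.

**Remark 2.** The proof of the first item also applies, through Duhamel's formula, to the neural field $\partial_tZ=-Z+\sigma(b+W_tZ)$. A neural field with a Heaviside firing rate and any continuous kernel is therefore almost surely well posed for the threshold profile $-b_H$, $H<1/3$.

Table 1 collects the thresholds.

| Activations | $b_H$ gives well-posedness almost surely | Some network is ill posed for every $H$-Hölder bias |
|---|---|---|
| Continuous | $H\le1/4$ | $H>1/4$ |
| Order $\theta<1$ | $H\le1/(4-2\theta)$ | $H>1/(4-2\theta)$ |
| Monotone | $H<1/3$ | $H>1/3$ |

*Table 1. Critical regularity of the bias.*

## 5. Conclusion

The width of a DiPaNet can regularize its dynamics in depth. An arbitrarily small continuous bias gives a unique and smooth input/output map for any continuous activation of linear growth, and the sampled residual networks converge to this map. The required roughness is described by sharp Hölder exponents.

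Some questions remain open. We have not decided the endpoint $H=1/3$ in Theorem 3, nor smoothness of order exactly $r_*$. Our counterexamples choose the initial state, or equivalently the lift, after the bias. If the lift is fixed before the bias is drawn, the positive results still hold, but we do not know whether their exponents remain optimal.

## Appendix A. Technical Proofs

### A.1 Conventions and classical results

In the proofs of the positive results we make three reductions.

First, multiplying $Z$ and $\sigma$ by a constant and dividing $W$ and $P$ by it, we assume $\|W\|_\infty,\|P\|_\infty\le1$.

Second, it suffices to treat $\|Z_0\|\le R_0$ for each integer $R_0\ge2$. By Gronwall's lemma, the last argument of $\sigma$ then stays in a compact interval that depends only on $R_0$, $T$, $\kappa$ and the growth constant. Making $\sigma$ constant in $z$ on each side of this interval does not change the solutions. So $\sigma$ is bounded, and in Theorem 1 it is also uniformly continuous and globally $\theta$-Hölder in $z$. Let $B$ be the closed ball of $L^2$ centered at $0$ with an integer radius $R\ge R_0+T\|\sigma\|_\infty$.

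Third, we only use the bound $n_j\ge c\,2^{j/H}$. The case $H=0$ therefore follows by letting $H$ tend to zero along a sequence.

We write $\mathcal F_j$ for the $\sigma$-field generated by $\beta_1,\dots,\beta_j$, and $\partial$ for the derivative in $z$. The letter $C$ denotes constants that may change from line to line. We use four classical results.

**(F1)** (McDiarmid, 1989.) Let $F$ be a function of independent variables, and suppose that changing the $k$-th variable changes $F$ by at most $c_k$. With $v=\sum_kc_k^2$, one has $\mathbb E e^{x(F-\mathbb EF)}\le e^{x^2v/8}$ for all real $x$. Hence $\mathbb P(F-\mathbb EF>x\sqrt v)\le e^{-2x^2}$ for $x\ge0$.

**(F2)** (Maurer, 2016.) Let $h_k:\mathbb R^{d}\to\mathbb R$ be $M_k$-Lipschitz, and let $v_k=(v_{kl})_l$ be maps from a countable set to $\mathbb R^{d}$. For independent random signs,
$$\mathbb E\sup_{\mathbf z}\sum_k\epsilon_kh_k(v_k(\mathbf z))\le\sqrt2\,\mathbb E\sup_{\mathbf z}\sum_{k,l}M_k\epsilon_{kl}v_{kl}(\mathbf z).$$

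**(F3)** (Dual Sudakov inequality; Ledoux and Talagrand, 1991, Section 3.3.) Let $N$ be a seminorm on $\mathbb R^d$ and $g$ a standard Gaussian vector. Every subset of the Euclidean unit ball that is $\varepsilon$-separated for $N$ has at most $\exp(C\varepsilon^{-2}(\mathbb EN(g))^2)$ elements, where $C$ is absolute.

**(F4)** (Banach's theorem; Zygmund, 1959, Chapter XII, Section 7.) For every real sequence $(a_m)_{m\ge0}\in\ell^2$, there is a continuous $2\pi$-periodic function whose Fourier sine coefficient at frequency $2^m$ is $a_m$ for all $m$.

### A.2 Intermediate technical results

Let $\sigma_\infty(\tau,t,z)=\sigma(\tau,t,b_H(\tau)+z)$. For $j\ge0$, let $\sigma_j$ be its expectation over $\beta_{j+1},\beta_{j+2},\dots$. For $j\ge1$, put $d_j=\sigma_j-\sigma_{j-1}$. We abbreviate the function $\tau\mapsto\sigma_j(\tau,t,(W_tz)(\tau))$ by $\sigma_j(W_tz)$, and similarly for $d_j$.

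Smoothing by conditional expectation is standard in regularization by noise (Davie, 2007; Lê, 2020). Here the filtration is indexed by the scales of the bias.

**Lemma 1.** *The functions $\sigma_j$ are smooth in $z$ and converge uniformly to $\sigma_\infty$. Moreover $\mathbb E[\partial^id_j\mid\mathcal F_{j-1}]=0$, and*
$$|\partial^i\sigma_j|\le C_i2^{j(i-\theta)}\quad(i\ge1),\qquad|\partial^id_j|\le C_i2^{j(i-\theta)}\quad(i\ge0).$$

*Proof.* The value $\beta_{j+1}(\tau)$ is a convex combination of two independent variables, one of which has weight at least $1/2$. Thus $\sigma_j(\tau,t,\cdot)$ is an average of translates of $\sigma(\tau,t,\cdot)*\varrho_h$, where $\varrho_h$ is a fixed smooth density rescaled to a width $h$ comparable to $2^{-j}$. For $i\ge1$, the function $\varrho_h^{(i)}$ has integral zero, which gives the bound $C_ih^{\theta-i}$.

The terms of (2) after the $j$-th have sum at most $\kappa2^{-j}$ in modulus. This gives uniform convergence and $|\sigma_j-\sigma_\infty|\le C2^{-j\theta}$. The bounds on $d_j$ follow. The conditional mean vanishes by the tower property. $\Box$

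Let $\chi(x)=\max\{-1,\min\{1,x\}\}$. Fix $t$, integers $j\ge1$ and $i,m\ge0$, and $\Lambda\ge2^j$. For $\mathbf z=(z_0,\dots,z_m)\in B^{m+1}$, define
$$f_{\mathbf z}=2^{-j(i-\theta)}\,\partial^id_j(W_tz_0)\prod_{l=1}^m\chi(\Lambda W_tz_l).\tag{A.1}$$
By Lemma 1, $|f_{\mathbf z}|\le C$, and $f_{\mathbf z}(\tau)$ is a $C\Lambda$-Lipschitz function of $((W_tz_l)(\tau))_{l=0}^m$. In particular, suprema over $\mathbf z$ may be taken over a countable dense set.

In the next two lemmas $n=n_j$, and the constants do not depend on $t$, $j$ or $\Lambda$. The first lemma adapts the usual Rademacher bound for a ball of a Hilbert space (Bartlett and Mendelson, 2002).

**Lemma 2.** *For deterministic $g\in L^2$, let $S(g)=\sup_{\mathbf z}|\langle g,f_{\mathbf z}\rangle|$. For all $x\ge0$,*
$$\mathbb P\big(S(g)>Cn^{-1/2}\|g\|(\Lambda+x)\big)\le e^{-x^2}.$$

*Proof.* Condition on $\mathcal F_{j-1}$. Changing $\xi_{jk}$ changes $f_{\mathbf z}$ only on the two cells adjacent to $k/n$. It therefore changes $S(g)$ by at most $C\int|g|$, the integral being taken over these cells. The squares of these bounds sum to at most $C\|g\|^2/n$. By (F1), it remains to show that $\mathbb ES(g)\le C\Lambda n^{-1/2}\|g\|$.

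For $y\in(0,1)$ and $0\le k<n$, put $\tau_k=(k+y)/n$. Then
$$S(g)\le\frac1n\int_0^1\sup_{\mathbf z}\Big|\sum_kg(\tau_k)f_{\mathbf z}(\tau_k)\Big|\,\mathrm dy .$$
Split the sum according to the parity of $k$. Within each parity class, the processes $\mathbf z\mapsto f_{\mathbf z}(\tau_k)$ are independent and centered. Symmetrization therefore inserts random signs at the cost of a factor $2$.

The symmetrized sum at $\mathbf z=0$ has expected modulus at most $C(\sum_kg(\tau_k)^2)^{1/2}$. After subtracting it, we bound the supremum of the modulus by the sum of the two one-sided suprema. We apply (F2) to each, with $M_k=C\Lambda|g(\tau_k)|$. For each $l$,
$$\mathbb E\sup_{z\in B}\sum_kM_k\epsilon_{kl}(W_tz)(\tau_k)=R\,\mathbb E\Big\|\sum_kM_k\epsilon_{kl}W(\tau_k,\cdot,t)\Big\|\le R\Big(\sum_kM_k^2\Big)^{1/2}.$$
Finally, $\int_0^1(\sum_kg(\tau_k)^2)^{1/2}\,\mathrm dy\le\sqrt n\,\|g\|$, which gives the bound on $\mathbb ES(g)$. $\Box$

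We identify a kernel $G$ with its integral operator, and a bounded function with its multiplication operator. We write $|G|=(G^*G)^{1/2}$.

**Lemma 3.** *Let $G,G'$ be deterministic kernels with $\|G\|_\infty,\|G'\|_\infty\le1$. Let $\alpha,\alpha'\in(0,1)$ satisfy $\alpha+\alpha'\ge1$, and put $\mu=\min\{\alpha,\alpha'\}$. There is a random variable $\Xi\ge0$ with $\mathbb P(\Xi>x)\le e^{-x^2}$ such that*
$$\sup_{\mathbf z}\big\|\,|G|^{\alpha}f_{\mathbf z}\,|(G')^*|^{\alpha'}\big\|_{\rm op}\le C\big(n^{-\mu/2}+n^{-1/2}(\Lambda+\Xi)\big).$$
*The constant does not depend on $G$ or $G'$.*

*Proof.* For $k\ge0$, let $V_k$ be the spectral subspace of $|G|$ for the interval $(2^{-k-1},2^{-k}]$. The Hilbert–Schmidt norm of $G$ is at most $1$, so $\dim V_k\le4^{k+1}$. A unit vector $\varphi\in V_k$ equals $G^*h$ with $\|h\|\le2^{k+1}$, so $\|\varphi\|_\infty\le2^{k+1}$.

Define $V_l'$ in the same way from $|(G')^*|$. For unit vectors $\varphi\in V_k$ and $\varphi'\in V'_l$, we obtain
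$$\|\varphi\varphi'\|\le2^{\min\{k,l\}+1}.$$

Choose $1/4$-nets of the unit spheres of $V_k$ and $V'_l$, with at most $9^{4^{k+1}}$ and $9^{4^{l+1}}$ elements. The norm of a bilinear form on $V_k\times V'_l$ is at most twice its largest modulus on these nets.

Apply Lemma 2 to each product $g=\varphi\varphi'$ of net elements, with $x$ replaced by $x+C_12^{\max\{k,l\}}$. For a large absolute constant $C_1$, the failure probabilities over all net elements and all $k,l$ sum to at most $e^{-x^2}$. Outside this event, for all $\mathbf z$, $k$ and $l$, the block of $f_{\mathbf z}$ from $V_l'$ to $V_k$ has norm at most
$$C\min\big\{1,\;n^{-1/2}2^{\min\{k,l\}}(\Lambda+x)+n^{-1/2}2^{k+l}\big\}.$$
The fractional powers multiply this bound by at most $2^{-\alpha k-\alpha'l}$. Since $\alpha+\alpha'\ge1$, the result is at most
$$Cn^{-1/2}(\Lambda+x)\,2^{-\mu|k-l|}+C\,2^{-\mu(k+l)}\min\{1,n^{-1/2}2^{k+l}\}.$$
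Each row sum and each column sum of this array is at most $C(n^{-1/2}(\Lambda+x)+n^{-\mu/2})$. Schur's test gives the stated inequality with $x$ in place of $\Xi$. Define $\Xi$ as the least nonnegative number for which the inequality holds. $\Box$

**Lemma 4.** *Let $K\in L^2([0,T]^2)$ be nonnegative. There is $\nu_0>0$, depending only on $K$, with the following property. If $c\ge0$ and nonnegative functions $E,A\in L^2(0,T)$ satisfy*
$$E(t)\le A(t)+\int_0^t(c+K(t,t'))E(t')\,\mathrm dt',$$
*then $\|e^{-\nu t}E\|_{L^2(0,T)}\le2\|A\|_{L^2(0,T)}$ for every $\nu\ge\max\{4c,\nu_0\}$.*

*Proof.* The operator with kernel $c\,e^{-\nu(t-t')}\mathbf 1_{t'<t}$ has norm at most $c/\nu\le1/4$. By dominated convergence, the Hilbert–Schmidt norm of $K(t,t')e^{-\nu(t-t')}\mathbf 1_{t'<t}$ is at most $1/4$ for large $\nu$. Multiply the inequality by $e^{-\nu t}$ and take norms. $\Box$

### A.3 Proof of Theorem 1 and Corollary 1

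**Step 1: estimates on the vector field.** If $r_*=1$, set $\gamma=1/2$. If $r_*>1$, then $2H(1-\theta)<1/2$, and we take any rational $\gamma\in(2H(1-\theta),1/2]$. In both cases
$$2^{j(1-\theta)}n_j^{-\gamma/2}\le C,\qquad2^{j(2-\theta)}n_j^{-1/2}\le C.\tag{A.2}$$
If $r_*>1$, both sequences decay geometrically. Put
$$a=\min\Big\{r_*,\ \theta+\frac{1-\gamma}{2H}\Big\}>0 .$$
When $r_*>1$, we have $a\to r_*$ as $\gamma\downarrow2H(1-\theta)$.

For a kernel $G$ bounded by $1$, define the seminorm $[h]_G=\||G|^{1-\gamma}h\|$. It satisfies $\|Gh\|\le[h]_G\le\|h\|$. The polar decomposition gives $W_t=|W_t^*|^\gamma U|W_t|^{1-\gamma}$, with $U$ a partial isometry. Lemma 3 with $G'=W_t$ and $(\alpha,\alpha')=(1-\gamma,\gamma)$ therefore yields
$$[f_{\mathbf z}W_th]_G\le C\big(n_j^{-\gamma/2}+n_j^{-1/2}(\Lambda+\Xi)\big)[h]_{W_t}.\tag{A.3}$$
The constant kernel $G'=1$ is the projection onto constants. Lemma 3 with this kernel and $\alpha=\alpha'=1-\gamma$ yields, with another variable $\Xi$,
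$$[f_{\mathbf z}]_G\le C\big(n_j^{-(1-\gamma)/2}+n_j^{-1/2}(\Lambda+\Xi)\big).\tag{A.4}$$

We use three families of kernels $G$:
$$W_t,\qquad G_{\tau,t}(\tau',s)=W(\tau,s,t),\qquad G_P(\tau',s)=P(s).$$
Below, $K(G,t')$ denotes a nonnegative random quantity whose moments of every order are bounded uniformly in $G$ and $t'$. Each such quantity is a constant plus a series of variables $\Xi$ with summable weights, and is jointly measurable in all parameters.

Put $\overline K(G)=\|K(G,\cdot)\|_{L^2(0,T)}$. By Fubini's theorem, almost surely $\overline K(G_P)<\infty$, and the functions
$$t\mapsto\overline K(W_t),\qquad(\tau,t)\mapsto\overline K(G_{\tau,t})\tag{A.5}$$
belong to $L^q$ for every finite $q$. Only countably many quantities $K$ occur, and none depends on $Z_0$. We work on the event where these properties hold for all of them.

Take $m=0$ and $\Lambda=2^j$ in (A.1). Sum (A.3) over $j\le J$ with $i=1$, and sum (A.4) over $j>J$ with $i=0$. Using (A.2) and $|\partial\sigma_0|\le C$, we obtain, for all $J\ge1$, $z\in B$ and $h\in L^2$,
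$$[\partial\sigma_J(W_{t'}z)\,W_{t'}h]_G\le(c_J+K(G,t'))\,[h]_{W_{t'}},\tag{A.6}$$
$$[\sigma_\infty(W_{t'}z)-\sigma_J(W_{t'}z)]_G\le2^{-aJ}K(G,t').\tag{A.7}$$
Here $c_J=0$ if $r_*>1$, and $c_J=C_0J$ with a deterministic $C_0>0$ if $r_*=1$. In both estimates $K$ has the form $C(1+\sum_j2^{-j}\Xi_j)$.

From now on, $C$ may depend on the realization of the bias, but not on $J$, $G$ or $Z_0$.

**Step 2: existence and uniqueness.** Let $Z_J$ and $Y_J$ be the solution and the output when $\sigma_\infty$ is replaced by $\sigma_J$. Since $W_t$ maps $L^2$ boundedly into $L^\infty$, the vector field $z\mapsto\sigma_J(W_tz)$ is smooth on $L^2$ with bounded derivatives. Hence $Z_J$ is unique, depends smoothly on $Z_0$, and stays in $B$.

The paths $Z_J$ are uniformly Lipschitz in $t$. A subsequence therefore converges weakly in $L^2$, for every $t$, to a path $Z$. Along it, $W_tZ_J(t)\to W_tZ(t)$ pointwise. By Lemma 1 and dominated convergence, $Z$ solves (1).

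Now let $Z$ be any solution, and put $E_J(t)=[Z(t)-Z_J(t)]_{W_t}$. Since $B$ is convex, (A.6) and (A.7) give
$$[Z(t)-Z_J(t)]_G\le\int_0^t(c_J+K(G,t'))E_J(t')\,\mathrm dt'+\sqrt T\,2^{-aJ}\,\overline K(G).\tag{A.8}$$
Take $G=W_t$ and apply Lemma 4.

If $r_*>1$, we get $\|E_J\|_{L^2(0,T)}\le C2^{-aJ}$. Thus $W_tZ(t)$ is the $L^2$ limit of $W_tZ_J(t)$, and is determined by $Z_0$. By (1), so is $Z$. Taking $G=G_P$ and $t=T$ in (A.8) also gives
$$\sup_{\|Z_0\|\le R_0}|Y-Y_J|\le C2^{-aJ}.\tag{A.9}$$

If $r_*=1$, take $\nu=4C_0J$ with $J$ large. Then
$$\|E_J\|_{L^2(0,\delta)}\le Ce^{4C_0J\delta}2^{-aJ}\longrightarrow0\quad\text{for }\delta=\min\Big\{T,\frac{a\ln2}{8C_0}\Big\}.$$
This proves uniqueness on $[0,\delta]$. Restart $Z_J$ at time $\delta$ from $Z(\delta)$. The restarted paths remain in $B$, so the same estimates apply. Finitely many repetitions prove the first item of the theorem.

**Step 3: derivatives of the smoothed networks.** Assume $r_*>1$ and write $\lambda=2^J$. For $\|h\|\le1$ and $k\ge1$, put
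$$v_k(t)=\frac{\mathrm d^k}{\mathrm dx^k}Z_J(t;Z_0+xh)\Big|_{x=0},\qquad u_k=W_tv_k,\qquad u=W_tZ_J .$$
Write $A\prec A'$ if, for every $\eta>0$, we have $A\le C_\eta\lambda^\eta A'$ uniformly in $J$, $Z_0$ and $h$. We claim that, for all $k\ge1$ and $q<\infty$,
$$\|u_k\|_{L^q([0,1]\times[0,T])}\prec\lambda^{k-1},\qquad\sup_t\|v_k(t)\|\prec\lambda^k.\tag{A.10}$$

Differentiating the equation gives
$$v_k(t)=\mathbf 1_{k=1}h+\int_0^t\big(\partial\sigma_J(u)\,u_k+F_k\big)\,\mathrm dt'.\tag{A.11}$$
Here $F_1=0$, and $F_k$ is a fixed linear combination of terms
$$\partial^i\sigma_J(u)\,u_{k_1}\cdots u_{k_i},\qquad2\le i\le k,\quad k_1+\dots+k_i=k.\tag{A.12}$$

Assume (A.10) at all orders below $k$. Fix a rational $\eta>0$ and one term (A.12). For large $J$, the vectors $z_l=\lambda^{-k_l-\eta}v_{k_l}(t')$ belong to $B$, and the term equals
$$\lambda^{k-i+i\eta}\,\partial^i\sigma_J(u)\prod_{l=1}^i\lambda W_{t'}z_l .$$
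As a function of $(\tau,t')$, each factor $\lambda W_{t'}z_l$ has $L^q$ norm $O(\lambda^{-\eta/2})$ for every $q$. The set where it exceeds $1$ in modulus thus has measure $O(\lambda^{-N})$ for every $N$. By Hölder's inequality, replacing every factor by $\chi(\lambda W_{t'}z_l)$ changes the term by $O(1)$ in $L^2([0,1]\times[0,T])$.

Expand $\sigma_J=\sigma_0+\sum_{j\le J}d_j$ and use (A.4) with $m=i$ and $\Lambda=\lambda$. That estimate is uniform over $B^{i+1}$, so it applies although the $z_l$ are random. By (A.2), and since $1-\gamma\ge\gamma$ and $i\ge2$,
$$
\begin{aligned}
\Big[\partial^i\sigma_J(u)\prod_l\chi(\lambda W_{t'}z_l)\Big]_G
&\le C+C\sum_{j\le J}2^{j(i-\theta)}\big(n_j^{-\gamma/2}+n_j^{-1/2}(\lambda+\Xi_{j,J})\big)\\
&\le C\lambda^{i-1}\sum_{j\le J}(1+\Xi_{j,J})\\
&\le C\lambda^{i-1+\eta}K(G,t'),
\end{aligned}
$$
where $K=\sum_{J\ge1}2^{-J\eta}\sum_{j\le J}(1+\Xi_{j,J})$. Combining this with (A.6) and (A.11), and adding the finitely many quantities $K$ involved, we get
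$$[v_k(t)]_G\le\int_0^tK(G,t')[v_k(t')]_{W_{t'}}\,\mathrm dt'+C\lambda^{k-1+(k+1)\eta}\big(1+\overline K(G)\big).$$
This inequality also holds for $k=1$, with no induction hypothesis.

With $G=W_t$, Lemma 4 bounds the $L^2(0,T)$ norm of $[v_k(t)]_{W_t}$ by $C\lambda^{k-1+(k+1)\eta}$. With $G=G_{\tau,t}$, the Cauchy–Schwarz inequality then gives
$$|u_k(\tau,t)|=\|G_{\tau,t}v_k(t)\|\le C\lambda^{k-1+(k+1)\eta}\big(1+\overline K(G_{\tau,t})\big).$$
By (A.5), this proves the first bound in (A.10). The second follows from (A.11), the bound $|\partial^i\sigma_J|\le C\lambda^i$ and Hölder's inequality.

**Step 4: interpolation.** On the ball of radius $R_0$, the function $Y_{J+1}-Y_J$ is $O(\lambda^{-a})$ by (A.9). Its $k$-th derivatives in unit directions are $O(\lambda^{k+1})$ by (A.10).

The one-dimensional interpolation inequality for derivatives, applied on unit segments, bounds its $m$-th directional derivatives by $C\lambda^{-a+m(k+1+a)/k}$ on the ball of radius $R_0-1$, for $0\le m\le k$. Polarization gives the same bounds for the Fréchet derivatives. Interpolating between consecutive orders, we obtain on that ball, for $0\le r\le k$,
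$$\|Y_{J+1}-Y_J\|_{C^r}\le C\,2^{J(-a+r(k+1+a)/k)} .$$
If $r<a$, this is summable in $J$ for large $k$. Since $a$ can be taken arbitrarily close to $r_*$, the second item follows. $\Box$

*Proof of Corollary 1.* Take any sequence with $\min\{n,\ell\}\to\infty$ and inputs converging to $X$. View the states of (4) as step functions in $\tau$, interpolated affinely in $t$. By the discrete Gronwall lemma, they are uniformly bounded and uniformly Lipschitz in $t$. The sampled data converge uniformly on compact sets.

The compactness argument of Step 2 gives a subsequence that converges weakly, for every $t$, to a solution of (1) with $Z_0=LX$. The outputs converge along this subsequence. The same argument, applied to solutions of (1), together with uniqueness, shows that $X\mapsto Y$ is continuous. Uniqueness of the limit then gives convergence uniformly on compact sets of inputs. $\Box$

### A.4 Proof of Theorem 2

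**Step 1: a memory.** For $m\ge0$, let $\psi_m(s)=\sin(2^m4\pi s)\mathbf 1_{[1/2,1]}(s)$. These functions are continuous and orthogonal. We use kernels
$$W(\tau,s)=w(s)+\sum_{m\ge1}\phi_m(\tau)\psi_m(s),\tag{A.13}$$
where $w=1$ or $w=\psi_0$, the $\phi_m$ are continuous, and $\sum_m|\phi_m|$ converges uniformly. Such a kernel is continuous.

Call a function $u=\sum_{m\ge1}a_m\phi_m$ *storable* if $(a_m)\in\ell^2$. By (F4), there is then a continuous $Z_0$ with $\langle\psi_m,Z_0\rangle=a_m$ for $m\ge1$ and $\langle\psi_0,Z_0\rangle=0$. By modifying $Z_0$ on $(0,1/2)$, we can also prescribe $\int Z_0$. As long as the state on $[1/2,1]$ does not change,
$$WZ(t)=u+\langle w,Z(t)\rangle.\tag{A.14}$$

**Step 2: the network.** Choose disjoint intervals $I_j\subset[0,1/2]$, $j\ge1$, of lengths $1/(4j^2)$. Divide $I_j$ into $n_j=\lceil2^{j/H}\rceil$ equal cells, with midpoints $\tau_{jk}$. Let $\rho_{jk}$ be the tent function of height $1$ on the $k$-th cell. Put $\rho_j=\sum_k\rho_{jk}$ and $N_j=2^{j^2}$.

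Let $(\phi_m)$ enumerate the functions $j^{-1}\rho_{jk}(\tau)\cos(N_j\tau)$ and $j^{-1}\rho_{jk}(\tau)\sin(N_j\tau)$. Define
$$\sigma(\tau,z)=\sum_{j\ge1}j^{-1}2^{-j\theta}\rho_j(\tau)\sin(2^jz+N_j\tau).$$
The $\rho_j$ have disjoint supports, so $\sigma$ is bounded, continuous and of order $\theta$. It vanishes for $\tau\ge1/2$, so (A.14) holds at all depths.

**Step 3: a state adapted to the bias.** Let $b$ be $H$-Hölder. Fix $r>\max\{r_*,\theta\}$ and put $\delta_j=j^42^{-j(r-\theta)}$. On the $k$-th cell of $I_j$, set $\omega_j(\tau)=N_j\tau+2^jb(\tau_{jk})$. For complex numbers with $|\zeta_j|\le\delta_j$, let
$$u=\sum_j2^{-j}\rho_j\operatorname{Im}\big(\zeta_je^{-\mathrm i\omega_j}\big).$$
This function is storable, because
$$\sum_ma_m^2\le\sum_jn_j\,j^24^{-j}\delta_j^2\le2\sum_jj^{10}\,2^{-2j(r-r_*)}<\infty .$$
Its average response is
$$\Psi(y):=\int_0^1\sigma(\tau,b+u+y)\,\mathrm d\tau=\sum_j\frac{2^{-j\theta}}{24j^3}\operatorname{Im}\big(\Gamma_j(\zeta_j)e^{\mathrm i2^jy}\big),$$
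where
$$\Gamma_j(\zeta)=\frac6{|I_j|}\int_{I_j}\rho_j\,e^{\mathrm i(N_j\tau+2^jb)}\exp\Big(\frac{\rho_j}2\big(\zeta e^{-\mathrm i\omega_j}-\bar\zeta e^{\mathrm i\omega_j}\big)\Big)\,\mathrm d\tau .$$

Expand the last exponential to first order, for $|\zeta|\le\delta_j$. There are three contributions.

- *Order zero.* The function $\rho_je^{\mathrm i2^jb}$, extended by zero, has $H$-Hölder constant at most $C^j$. A shift by the half-period $\pi/N_j$ shows that this contribution is $O(C^jN_j^{-H})=o(\delta_j)$.
- *Order one.* On $I_j$ we have $e^{\mathrm i(N_j\tau+2^jb)}=e^{\mathrm i\omega_j}(1+O(j^{-2H}))$. Also $\int\rho_j^2=|I_j|/3$, and integration by parts on each cell gives $|\int\rho_j^2e^{2\mathrm i\omega_j}|\le n_j/N_j$. So this contribution is $\zeta+o(\delta_j)$.
- *Remainder.* It is $O(\delta_j^2)=o(\delta_j)$.

Hence there is $j_0\ge48$ such that $|\Gamma_j(\zeta)-\zeta|\le\delta_j/2$ for $j\ge j_0$ and $|\zeta|\le\delta_j$. If $|\zeta'|\le\delta_j/2$, the continuous map $\zeta\mapsto\zeta-\Gamma_j(\zeta)+\zeta'$ sends the disc $|\zeta|\le\delta_j$ into itself. By Brouwer's theorem, $\Gamma_j$ takes the value $\zeta'$ in that disc.

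Set $\zeta_j=0$ for $j<j_0$. These indices contribute to $\Psi$ a trigonometric polynomial $\Psi_0$ of mean zero, which has a zero $y_0$. For $j\ge j_0$, choose $\zeta_j$ so that
$$\Gamma_j(\zeta_j)=24j^32^{-j(r-\theta)}e^{-\mathrm i2^jy_0}.$$
Then
$$\Psi(y_0+y)=\Psi_0(y_0+y)+\sum_{j\ge j_0}2^{-jr}\sin(2^jy).\tag{A.15}$$

**Step 4: the first item.** Take $w=1$ and $r\in(\max\{r_*,\theta,0.9\},1)$. For small $y>0$, choose $k$ with $1/2<2^ky\le1$. We use $\sin x\ge x/2$ for the terms $j\le k$, and $\sin x\ge-1$ for the others. The series in (A.15) is then at least
$$2^{-kr}\Big(\frac14\sum_{i=0}^{k-j_0}2^{-i(1-r)}-\frac1{2^r-1}\Big).$$
Since $r>0.9$, the bracket exceeds $1$ for large $k$. Moreover $\Psi_0(y_0+y)=O(y)$. Thus $\Psi(y_0)=0$, and $\Psi(y_0+y)\ge y^r/2$ for small $y>0$.

It follows that $1/\Psi$ is integrable just to the right of $y_0$. The problem $\dot y=\Psi(y)$, $y(0)=y_0$, therefore has the constant solution and a solution that leaves $y_0$ shortly before time $T$.

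Choose $Z_0$ storing $u$, with $\int Z_0=y_0$. For either solution $y$, put
$$Z(\tau,t)=Z_0(\tau)+\int_0^t\sigma\big(\tau,b(\tau)+u(\tau)+y(t')\big)\,\mathrm dt'.\tag{A.16}$$
Then $\int Z(\tau,t)\,\mathrm d\tau=y(t)$. By (A.14), $Z$ solves (1), with output $y(T)$. The two outputs differ.

**Step 5: the second item.** Take $w=\psi_0$ and $r\in(r_*,r')$, so that $r>1\ge\theta$. The kernel only reads neurons whose state is constant, so the network is well posed.

Let $Z_0$ store $u$, and take $L=(Z_0,4\psi_0)$. Since $\|\psi_0\|^2=1/4$ and $\int\psi_0=0$, the input $X=(1,x)^\top$ has output $\int Z_0+T\Psi(x)$. By (A.15), the periodic function $\Psi$ has Fourier coefficients of modulus $2^{-jr}/2$ at the frequencies $2^j$, $j\ge j_0$. For a $C^{r'}$ function these would be $O(2^{-jr'})$. Hence $X\mapsto Y$ is not $C^{r'}$. $\Box$

### A.5 Proof of Theorem 3

**Step 1: a uniform density bound.** Fix $t$ and an integer radius $R$ for $B$. Let $\mathcal U=\{W_tz+c:z\in B,\ c\in\mathbb R\}$. We show that there is a random variable $D(t)$, with $\mathbb ED(t)\le C$ uniformly in $t$, such that
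$$\big|\{\tau:|b_H(\tau)+u(\tau)|\le\varepsilon\}\big|\le2\varepsilon D(t)\qquad\text{for all }u\in\mathcal U,\ \varepsilon>0.\tag{A.17}$$
In this step all constants are deterministic.

Let $b^{(j)}$ be the $j$-th partial sum of (2), and let $\pi_j(\tau,\cdot)$ be the density of $-b_H(\tau)$ given $\mathcal F_j$. As in Lemma 1,
$$0\le\pi_j\le C2^j,\qquad|\partial\pi_j|\le C4^j,\qquad\mathbb E[\pi_j\mid\mathcal F_{j-1}]=\pi_{j-1}.$$
Also $\pi_j(\tau,x)=0$ unless $|b^{(j)}(\tau)+x|\le\kappa2^{-j}$. Put
$$D_j=\sup_{u\in\mathcal U}\int_0^1\pi_j(\tau,u(\tau))\,\mathrm d\tau .$$
If $|b^{(j)}(\tau)+u(\tau)|\le\varepsilon$, then the integral of $\pi_j(\tau,u(\tau)+c)$ over $|c|\le\varepsilon+\kappa2^{-j}$ equals $1$. Since $u+c\in\mathcal U$, integration in $\tau$ gives
$$\big|\{|b^{(j)}+u|\le\varepsilon\}\big|\le2(\varepsilon+\kappa2^{-j})D_j.\tag{A.18}$$

Let $Q_j(u)=\int_0^1(\pi_j-\pi_{j-1})(\tau,u(\tau))\,\mathrm d\tau$, so that $D_j\le D_{j-1}+\sup_{\mathcal U}|Q_j|$. The integrand vanishes outside the $\mathcal F_{j-1}$-measurable set
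$$A(u)=\{|b^{(j-1)}+u|\le\kappa2^{1-j}\}.$$
By (A.18), $|A(u)|\le C2^{-j}D_{j-1}$. Moreover $Q_j(W_tz+c)=0$ when $|c|>R+\kappa$.

Since $H<1/3$, we can choose $q\ge2$ with $3+6/q\le1/H$. Put $\varepsilon_j=2^{-j(1+2/q)}$. If $g$ is a standard Gaussian vector in a finite-dimensional subspace of $L^2$, each $(W_tg)(\tau)$ has variance at most $1$. Thus $\mathbb E\|W_tg\|_{L^q}\le\sqrt q$.

Every finite subset of $B$ lies in such a subspace, so (F3) applies with $N(z)=\|W_tz\|_{L^q}$. The part of $\mathcal U$ with $|c|\le R+\kappa$ therefore has a deterministic $\varepsilon_j$-net $\mathcal N_j\subset\mathcal U$ in $L^q$, with $\log|\mathcal N_j|\le C\varepsilon_j^{-2}$.

If $u'\in\mathcal N_j$ is within $\varepsilon_j$ of $u$, Hölder's inequality gives
$$|Q_j(u)-Q_j(u')|\le C4^j\,|A(u)\cup A(u')|^{1-1/q}\,\varepsilon_j\le C2^{-j/q}(1+D_{j-1}).$$

Now condition on $\mathcal F_{j-1}$. The variable $Q_j(u')$ is centered. Changing $\xi_{jk}$ changes it by at most $C2^j$ times the measure of the part of $A(u')$ lying in the two cells adjacent to $k/n_j$. The squares of these bounds sum to at most
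$$C4^j|A(u')|/n_j\le C2^jD_{j-1}/n_j .$$
By (F1) and the usual bound on the maximum of sub-Gaussian variables,
$$\mathbb E\Big[\max_{\mathcal N_j}|Q_j|\ \Big|\ \mathcal F_{j-1}\Big]\le C\Big(\frac{2^jD_{j-1}}{n_j\varepsilon_j^2}\Big)^{1/2}\le C2^{-j/q}(1+D_{j-1}).$$

Consequently $1+\mathbb ED_j\le(1+C2^{-j/q})(1+\mathbb ED_{j-1})$. Since $D_0\le C$, the expectations $\mathbb ED_j$ are bounded. By Fatou's lemma, $D(t)=\liminf_jD_j$ has bounded expectation. Applying (A.18) with $\varepsilon+\kappa2^{-j}$ in place of $\varepsilon$, and letting $j\to\infty$, proves (A.17).

**Step 2: the first item.** By Fubini's theorem, almost surely $D\in L^1(0,T)$ for every integer $R$. This event does not depend on $\sigma$.

After the reduction of Section A.1, the Stieltjes measure $\mathrm d\sigma$ is finite. For $z,z'\in B$, put $\varepsilon=\|z-z'\|_{L^1}$, so that $\|W_tz-W_tz'\|_\infty\le\varepsilon$. Monotonicity, Fubini's theorem and (A.17) give
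$$
\begin{aligned}
\|\sigma(b_H+W_tz)-\sigma(b_H+W_tz')\|_{L^1}&\le\int_{\mathbb R}\big|\{|b_H+W_tz-c|\le\varepsilon\}\big|\,\mathrm d\sigma(c)\\
&\le4\|\sigma\|_\infty D(t)\,\|z-z'\|_{L^1}.
\end{aligned}
$$
The ball $B$ is closed in $L^1$, and the Picard map of (1) preserves the paths with values in $B$. This map is a contraction for the distance
$$\sup_t\ \exp\Big(-8\|\sigma\|_\infty\int_0^tD(t')\,\mathrm dt'\Big)\,\|Z(t)-Z'(t)\|_{L^1}.$$
Its fixed point is continuous in $L^2$ because $\sigma$ is bounded, and it is the unique solution. Gronwall's lemma gives Lipschitz dependence on $Z_0$ in $L^1$, and hence the claim on $Y$.

**Step 3: the second item.** Let $\Delta_{lk}$ be the tent of height $1$ on $[k2^{-l},(k+1)2^{-l}]$, for $l\ge0$ and $0\le k<2^l$. In (A.13), take $w=1$, and let $(\phi_m)$ enumerate the functions $1$, $\tau$ and $(l+1)^{-2}\Delta_{lk}$.

Let $b$ be $H$-Hölder with $1/3<H<1$, and choose $\alpha\in(1,3H)$. The function $f(\tau)=b(\tau)+\tau^\alpha$ is $H$-Hölder. Its Faber–Schauder expansion is an affine function plus $\sum c_{lk}\Delta_{lk}$, with $|c_{lk}|\le C2^{-lH}$.

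Define $-u$ by deleting from this expansion the terms with $l>l_0$ and $k2^{-l}>2^{-l/3}$. At most $2^{2l/3}+1$ terms remain at each level $l>l_0$. Since $\sum_l(l+1)^42^{2l/3}2^{-2lH}<\infty$, the function $u$ is storable.

A deleted term that does not vanish at $\tau$ has $l>l_0$ and $2^{-l}<\tau^3$. Therefore, for large $l_0$,
$$|f(\tau)+u(\tau)|\le C\min\{2^{-l_0H},\tau^{3H}\}\le\tfrac12\tau^\alpha .$$
This means that
$$-\tfrac32\tau^\alpha\le b(\tau)+u(\tau)\le-\tfrac12\tau^\alpha .$$

Let $\Psi(y)=|\{b+u+y>0\}|$. This function is nondecreasing, $\Psi(0)=0$, and $\Psi(y)\ge(2y/3)^{1/\alpha}$ for small $y>0$. For such $y$, no neuron of $[1/2,1]$ is active.

Since $\alpha>1$, the integral $\int_0^y\mathrm dy'/\Psi(y')$ is finite. Its inverse function is Lipschitz and solves $\dot y=\Psi(y)$ almost everywhere. Thus this equation has the zero solution and a solution that leaves zero shortly before time $T$ and stays small.

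Choose $Z_0$ storing $u$, with $\int Z_0=0$. Formula (A.16) turns these two functions $y$ into two solutions of (1) with different outputs. $\Box$

## Appendix B. Nomenclature

| Acronym/Symbol | Meaning |
|---|---|
| DiPaNet | Distributed Parameter neural Network, (1) |
| DeepResNet | Deep residual neural network, (4) |
| NeuralODE | Neural ordinary differential equation |
| $\theta$ | Hölder order of the activation |
| $H$, $b_H$ | Hölder exponent of the bias, rough bias (2) |
| $r_*$ | Critical smoothness, (3) |
| $\sigma_j$, $d_j$ | Conditionally averaged activation and its increment |
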